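# Minimax-Optimal Pricing in Consumer Networks with Nonlinear Utilities: A Score-Based Learning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monopolist who learns to price over a directed, signed network of $N$ consumers. Marginal utilities are unknown monotone functions, perturbed by shocks of unknown law. For $\alpha$-Hölder marginal utilities, Bracale and Michailidis (2026) state a regret bound of order $T^{(2\alpha+1)/(3\alpha+1)}$ up to logarithms, which is never better than $T^{3/4}$. We obtain expected regret $O(T^{2/3})$, with no logarithmic factor and no Hölder condition. We also prove that $NT^{2/3}$ is the exact minimax order when individual prices and demands are bounded. The upper bound rests on an equilibrium identity that gives a closed-form estimator of every marginal utility at the parametric rate. It requires a condition excluding wide gaps in the shock distribution, and we show that some such condition is unavoidable. A new estimator is also needed, because isotonic regression can incur linear regret in this model.

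## 1 Introduction and Related Work

A seller who experiments with prices in a social network never observes one consumer's response alone. A discount or a taste shock changes one person's purchase, which changes her neighbors' purchases, which feed back into her own. The data are equilibrium outcomes, and they reflect both the posted prices and shocks that the seller cannot see.

In this paper, we determine how much revenue must be lost while learning from such data. The shocks bias regression, but they also carry information: they move each consumer along her utility curve, so every round says something about a whole stretch of it.

**Prior Work on Pricing in Networks.** Ballester et al. (2006), Candogan et al. (2012) and Bloch and Quérou (2013) analyze equilibria and optimal prices when preferences are known. The closest work is Bracale and Michailidis (2026), henceforth BM, whose model, regret criterion and explore-then-commit structure we adopt. BM estimate marginal utilities by isotonic regression from $T_0$ exploration rounds. Their Theorem 4 states

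$$R(T)\lesssim \sqrt N\,T^{\frac{2\alpha+1}{3\alpha+1}}\ln^{\frac{\alpha}{2\alpha+1}}T,\qquad \sup_p\|\hat x(p)-x^\star(p)\|_2\lesssim\sqrt N\Big(\frac{\ln T_0}{T_0}\Big)^{\frac{\alpha}{2\alpha+1}}.$$

They give no lower bound, and they leave logit utilities and the regime $N\gtrsim T$ open. We know of no later improvement.

**Prior Work on Demand Learning.** The exponent $2/3$ is familiar when a single price is posted per round (Kleinberg and Leighton, 2003; Tullii et al., 2024; Xu and Wang, 2026; Zhang et al., 2026). Those results do not cover $N$ interacting prices. Their lower bounds do not transfer either, since in our model a local change in demand is visible from distant prices. Our lower bound instead combines the idea of an uninformative price (Broder and Rusmevichientong, 2012) with the costly-information trade-off of partial monitoring (Cesa-Bianchi et al., 2006).

**Prior Work on Transformation Models.** Without a network, each consumer follows a transformation model, for which root-$n$ estimation goes back to Horowitz (1996); see also Chiappori et al. (2015). In that case our identity (3) is a weighted form of Horowitz's ratio-of-derivatives formula. Replacing derivatives by covariances with a score is the device of Stoker (1986). With a network, the model is a simultaneous system of the kind whose identification is studied by Matzkin (2008) and Berry and Haile (2018). Endogeneity can rule out parametric rates in related models (Sunada, 2026). We show that network feedback does not, and we give finite-sample bounds without smoothness.

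The **key contributions** are the following:

1. **An exact correction for network feedback.** We express each marginal utility through three univariate functions, each estimable by sample averages. This gives uniform convergence at rate $T_0^{-1/2}$ (Theorems 1 and 2).
2. **A tuning-free algorithm with regret $T^{2/3}$.** The guarantee improves BM's exponent for every $\alpha\in(0,1]$. It covers logit utilities, correlated shocks, and networks much larger than the horizon (Theorem 3).
3. **A matching lower bound.** Every policy loses order $NT^{2/3}$ on some market, even with Lipschitz marginal utilities and strongly concave revenue (Theorem 4).

**General notation.** We write $\|A\|$ for the spectral norm, $e_i$ for the $i$-th basis vector, and $\|Z\|_{L^k}=(\mathbb E|Z|^k)^{1/k}$. The letter $c$ denotes a universal constant. The letter $C$ denotes a constant depending only on the quantities $m,\|A\|,J,\Lambda,\tau$ defined below. Both may change between lines.

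## 2 Problem Formulation

**Model Setup.** The network $G\in\mathbb R^{N\times N}$ has zero diagonal and strength $\delta\ge0$, and we put $A=\delta G$. Price sensitivities are $B=\operatorname{diag}(b_i)$ with $b_i>0$. The price set $\mathcal P\subset\mathbb R^N$ is compact and convex with nonempty interior. The seller knows only $A$, $B$, $\mathcal P$ and $T$. In round $t$ she posts $p^t\in\mathcal P$. A shock $\xi^t$ is then drawn, independently of $p^t$ and the past, from a fixed unknown law with mean zero.

**Consumer objective.** Consumer $i$ maximizes $(a_i+\xi_i^t-b_ip_i^t+(Ax)_i)x_i-h_i(x_i)$. Let $\psi_i=h_i'-a_i$ and $F(x)=\psi(x)-Ax$, where $\psi$ acts coordinatewise. The seller observes the equilibrium $x^t$, which solves

$$F(x^t)=-Bp^t+\xi^t,\quad\text{that is,}\quad \psi_i(x_i^t)=y_i^t+\xi_i^t,\qquad y_i^t:=-b_ip_i^t+(Ax^t)_i. \tag{1}$$

This is the observation model of BM (their equation (6) and Appendix H.1).

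**Assumption 1.** Each $\psi_i$ is a continuous bijection from an open interval $I_i$ onto $\mathbb R$, with $\psi_i(v)-\psi_i(u)\ge\mu_i(v-u)$ for $u<v$. Moreover, $\operatorname{diag}(\mu_i)-(A+A^\top)/2\succeq mI$ for some $m>0$.

BM's hypotheses imply Assumption 1 once $\psi_i$ is extended with slope $\mu_i$ beyond their compact consumption set. The assumption also admits the logit model $\psi_i(x)=\ln\frac{x}{1-x}-a_i$ on $(0,1)$. It makes $F$ a bijection onto $\mathbb R^N$ (Appendix A).

**Seller objective.** As in BM, let $x^\star(p)=F^{-1}(-Bp)$ and $r(p)=p^\top x^\star(p)$, and let $p^\star$ maximize $r$ on $\mathcal P$. The regret is

$$R(T)=\sum_{t=1}^T\big(r(p^\star)-r(p^t)\big).$$

We write $R_{\max}=\sup_{\mathcal P}|r|$ and $P_{\max}=\sup_{\mathcal P}\|p\|_2$.

### 2.1 Two obstacles to learning

Regressing $y_i$ on $x_i$ recovers $\psi_i$ only if $\mathbb E[\xi_i\mid x_i]=0$. In (1), however, $x_i$ depends on $\xi_i$.

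**Proposition 1.** There is a market satisfying every hypothesis of BM's Theorem 4, with $\alpha=1$, on which their isotonic algorithm has $R(T)/T\to9/16$ in probability.

The second obstacle affects every algorithm.

**Proposition 2.** There are two markets satisfying every hypothesis of BM's Theorem 4, and a constant $c_0>0$, such that for every $T$ each policy has $\mathbb ER(T)\ge c_0T$ on one of them.

BM's theorem therefore does not hold as stated. It needs both a different estimator and a further condition on the shocks.

### 2.2 Exploration design and the condition on shocks

Let $\mathcal K=-B\mathcal P$. Fix an interior point $q_0$ and put $\varrho(q)=\inf\{t>0:q-q_0\in t(\mathcal K-q_0)\}$. We explore by drawing $q=-Bp$ from the density

$$\pi(q)\propto\exp\{-1/(1-\varrho(q))\}\,\mathbf 1\{\varrho(q)<1\}.$$

When $\mathcal P$ is a box, we use instead the product of the one-dimensional versions, centered at the midpoints. In both cases $\pi$ is Lipschitz and log-concave. Its *score* $s=-\nabla\ln\pi$ has mean zero, and for some finite $J$ (Appendix E),

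$$\|\theta^\top s(q)\|_{L^k}\le Jk^3\qquad\text{for all }k\ge1,\ \|\theta\|_2=1. \tag{2}$$

In an exploration round, let $z=q+\xi$ and $x=F^{-1}(z)$. Define $H_i(u)=\mathbb P(x_i\le u)$ and $\nu_i=H_i(1-H_i)$.

**Assumption 2.** There are $\Lambda<\infty$ and $\tau>0$ such that:

- **(a) No gaps.** For an independent copy $z'$ and every bounded Lipschitz $f$, $\ \mathbb E|f(z)-f(z')|\le\Lambda\,\mathbb E\|\nabla f(z)\|_2$.
- **(b) Coverage.** $\nu_i(x_i^\star(p))\ge\tau$ for all $i$ and all $p\in\mathcal P$.

Part (a) is Cheeger's inequality for $z$. The next result gives simple sufficient conditions.

**Proposition 3.** Let Assumption 1 hold.

1. Suppose $\xi$ is bounded, or log-concave, or a sum of two independent vectors of these types. If $\Omega=\operatorname{supp}\xi+\operatorname{int}\mathcal K$ is connected and contains $\mathcal K$, then Assumption 2 holds.
2. Suppose $\mathcal K$ is a cube of side $w$, and the $\xi_i$ are independent with densities between $f_0/\lambda$ and $\lambda f_0$, for a log-concave density $f_0$. Then $J$ and $\Lambda$ can be chosen to depend only on $(w,\lambda,f_0)$. If also $f_0>0$ on $\mathbb R$ and $\max_i\sum_j|A_{ij}|/\mu_j\le\vartheta<1$, then $\tau$ can be chosen to depend only on $(w,\lambda,f_0,\vartheta)$.

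**Remark 1 (Scope).** The condition on $\Omega$ holds whenever $\operatorname{supp}\xi$ is connected and has $0$ in its interior, however small $\mathcal P$ is. This includes all nondegenerate Gaussian shocks. In BM's statement consumption lies in a compact set, so the shocks are bounded as well as independent. It then suffices that the support of each shock is a nondegenerate interval. For a box $\mathcal P$, it suffices that each shock is nonconstant and that every gap in its support is shorter than the corresponding side of $\mathcal K$.

## 3 Recovering utilities from equilibrium data

Suppose consumer $i$ is held at consumption $u$. For everyone else, this is equivalent to a known change in prices. The next lemma makes this precise. Put $L=1+\|A\|/m$.

**Lemma 1.** Under Assumption 1, there is an $L$-Lipschitz function $\ell_i:\mathbb R^N\to\mathbb R$ with $\ell_i(z+te_i)=\ell_i(z)+t$ such that, for all $z\in\mathbb R^N$ and $u\in I_i$,

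$$F^{-1}(z)_i\le u\iff\ell_i(z+uAe_i)\le\psi_i(u).$$

Thus the sets $\{z:x_i\le u\}$ are all translates of one set, and randomized prices reveal the effect of translation. Define

$$\beta_i(u)=\operatorname{Cov}\big(s_i(q),\mathbf 1\{x_i>u\}\big),\qquad\gamma_i(u)=\operatorname{Cov}\big((A^\top s(q))_i,\mathbf 1\{x_i>u\}\big).$$

**Theorem 1 (Score identity).** Under Assumption 1, $H_i$ is continuous and, as Stieltjes measures on $I_i$,

$$\beta_i\,d\psi_i=dH_i+\gamma_i\,du. \tag{3}$$

If Assumption 2(a) also holds, then with $\kappa=2/(\Lambda L)$,

$$\beta_i\ge\kappa\nu_i,\qquad\kappa\nu_i\,d\psi_i\le dH_i\le JL\,d\psi_i. \tag{4}$$

Identity (3) determines the increments of $\psi_i$, and it does not require knowing the other consumers' utilities. The level is fixed by $\mathbb E\psi_i(x_i)=\mathbb Ey_i$. By Fubini's theorem,

$$\psi_i(u)=\mathbb Ey_i+\int_{I_i}\big(H_i(v)-\mathbf 1\{v>u\}\big)\,d\psi_i(v). \tag{5}$$

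**The estimator.** Take $T_0=2n$ exploration rounds. From the first $n$, compute the empirical distribution function $\hat H_i$ and the empirical covariances $\hat\beta_i,\hat\gamma_i$, normalized by $1/n$. Substituting (3) into (5) leads to

$$\hat K_i(u,v)=\frac{\hat H_i(v)-\mathbf 1\{v>u\}}{\max\{\hat\beta_i(v),n^{-1/2}\}},$$

$$\hat\psi_i(u)=\frac1n\sum_{t=n+1}^{2n}\big[y_i^t+\hat K_i(u,x_i^t)\big]+\int_{I_i}\hat K_i(u,v)\hat\gamma_i(v)\,dv. \tag{6}$$

The integral is a finite sum, since its integrand is a step function that vanishes outside the sample range.

**Theorem 2 (Parametric rate).** Under Assumptions 1 and 2(a), for all $n\ge1$ and $k\ge2$,

$$\Delta_i:=\sup_{u\in I_i}\nu_i(u)\,|\hat\psi_i(u)-\psi_i(u)|\qquad\text{satisfies}\qquad\|\Delta_i\|_{L^k}\le Ck^cn^{-1/2}.$$

## 4 Seller optimization with unknown utilities and shocks

**Algorithm 1.** Input: $A,B,\mathcal P,T$. Set $n=\lceil T^{2/3}\rceil$ and $T_0=2n$.

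1. **Exploration phase.** For $t\le T_0$, draw $q^t\sim\pi$ independently, post $p^t=-B^{-1}q^t$, and observe $x^t$.
2. Compute $\hat\psi$ by (6), and let $\hat{\mathcal X}=\prod_i\{u:\hat H_i(u)(1-\hat H_i(u))\ge n^{-1/4}\}$.
3. For $p\in\mathcal P$, let $\hat x(p)$ minimize $\|\hat\psi(x)-Ax+Bp\|_2$ over $\hat{\mathcal X}$, to within $1/n$.
4. **Exploitation phase.** For $t>T_0$, post a price $\hat p$ that maximizes $p^\top\hat x(p)$ over $\mathcal P$, to within $P_{\max}/n$.

Selections are taken to be measurable. If $\hat{\mathcal X}$ is empty, any price is posted.

**Theorem 3 (Regret).** Let Assumptions 1 and 2 hold, and let $T\ge C\ln^3(2N)$. Then Algorithm 1 satisfies

$$\mathbb ER(T)\le C\,(R_{\max}+P_{\max}\sqrt N)\,T^{2/3}.$$

For every $\eta\in(0,1)$, with probability at least $1-\eta-2Ne^{-T^{1/3}/2}$,

$$R(T)\le C(R_{\max}+P_{\max}\sqrt N)\,T^{2/3}\ln^c(e/\eta),$$

$$\sup_{p\in\mathcal P}\|\hat x(p)-x^\star(p)\|_2\le C\sqrt{N/T_0}\,\ln^c(e/\eta).$$

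If $r$ is $\mu_r$-strongly concave, then on the same event $\|\hat p-p^\star\|_2^2\le C\mu_r^{-1}P_{\max}\sqrt{N/T_0}\,\ln^c(e/\eta)$.

**Theorem 4 (Lower bound).** There is a universal $c_0>0$ such that, for all $N$ and $T$ and every adaptive randomized policy, some market has

$$\mathbb ER(T)\ge c_0NT^{2/3}.$$

This market has $G=0$, $B=I$, $\mathcal P=[\frac{15}8,\frac{17}8]^N$, consumption in $[0,6]^N$, Lipschitz $\psi_i$, strongly concave revenue, and independent shocks in $[-1,1]$. It satisfies Assumptions 1 and 2 with universal values of $m,J,\Lambda,\tau$.

**Remark 2 (Comparison and optimality).** BM absorb $R_{\max}$ and $P_{\max}$ into their constants. In that convention our bound reads $\sqrt N\,T^{2/3}$. When individual prices and demands are bounded, $R_{\max}+P_{\max}\sqrt N=O(N)$. Over such markets, with constants fixed so as to include those of Theorem 4, the minimax regret is therefore $\Theta(NT^{2/3})$ for all $T\ge C\ln^3(2N)$.

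**Remark 3 (Large networks).** In the setting of Proposition 3(2), with $m$ and $\|A\|$ fixed, $C$ does not depend on $N$. With bounded prices and demands, the loss per consumer and round is then $O(T^{-1/3})$, even when $\ln N$ is a small multiple of $T^{1/3}$. Consumers need not share a utility function.

**Remark 4 (Computational complexity).** Given the scores, sorting and prefix sums compute all the $\hat\psi_i$ in $O(T_0\operatorname{nnz}(G)+NT_0\ln T_0)$ operations. As in BM, the plug-in optimization is nonconvex in general, and we do not bound its cost.

## 5 Future directions: addressing limitations

Model (1) describes interior equilibria, so corner solutions remain untreated. Our lower bound relies on the shock law being unknown and on a kink in demand. A known shock law or smoother demand may permit faster rates. Finally, the network is assumed known, and we have not evaluated the estimator numerically.

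## Appendix Roadmap

- **Appendix A** proves Lemma 1 and Theorem 1.
- **Appendix B** proves Theorem 2.
- **Appendix C** proves Theorem 3.
- **Appendix D** proves Theorem 4 and Propositions 1 and 2.
- **Appendix E** proves (2) and Proposition 3.

## A The Score Identity

### A.1 Invertibility of $F$

Assumption 1 gives $\mu_i\ge m$ and $\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|_2^2$. So $F$ is continuous and injective, and its image is open by invariance of domain.

The image is also closed. If $F(x^k)$ converges, then $x^k$ is Cauchy, so $\psi(x^k)=F(x^k)+Ax^k$ converges. Since $\psi^{-1}$ is continuous on $\mathbb R^N$, the limit of $x^k$ lies in $\prod_iI_i$.

Hence $F$ is a homeomorphism onto $\mathbb R^N$ with a $1/m$-Lipschitz inverse. The same holds for the market with consumer $i$ deleted. Call its inverse $X^{(i)}$.

### A.2 Proof of Lemma 1

Set $\ell_i(z)=z_i+\sum_{j\ne i}A_{ij}X_j^{(i)}(z_{-i})$. This function is $L$-Lipschitz and satisfies $\ell_i(z+te_i)=\ell_i(z)+t$.

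Define $x'$ by $x_i'=u$ and $x_{-i}'=X^{(i)}((z+uAe_i)_{-i})$. Then $F_j(x')=z_j$ for $j\ne i$. Since $A_{ii}=0$,

$$\sigma:=F_i(x')-z_i=\psi_i(u)-\ell_i(z+uAe_i).$$

With $x=F^{-1}(z)$, strong monotonicity gives $\sigma(u-x_i)\ge m\|x'-x\|_2^2$. If $\sigma=0$, then $x'=x$ and $u=x_i$. Otherwise $x'\ne x$, so $u-x_i$ has the sign of $\sigma$. ∎

### A.3 Proof of Theorem 1

We drop the index $i$ from $\ell,\psi,H,\nu,\beta,\gamma$.

**Step 1: The identity.** Define

$$\Phi(w)=\mathbb P(\ell(z-w)\le0)=\int\mathbb P(\ell(q'+\xi)\le0)\,\pi(q'+w)\,dq'.$$

Since $\pi$ is Lipschitz with compact support, we may differentiate under the integral. The gradient is continuous, by continuity of translation in $L^1$. Using $\mathbb Es=0$,

$$\nabla\Phi(w)=-\mathbb E[s(q)\mathbf 1\{\ell(z-w)\le0\}]=\mathbb E[s(q)\mathbf 1\{\ell(z-w)>0\}].$$

Let $w(u)=\psi(u)e_i-uAe_i$. By Lemma 1, $H(u)=\Phi(w(u))$ and $\nabla\Phi(w(u))=\mathbb E[s(q)\mathbf 1\{x_i>u\}]$. The curve $w$ is continuous and locally of bounded variation. Thus $H$ is continuous, and the Stieltjes chain rule gives $dH=\beta\,d\psi-\gamma\,du$.

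**Step 2: The bounds.** Fix $u$ and let $U=\ell(z-w(u))$. Its distribution function is $t\mapsto\Phi(w(u)+te_i)$, whose derivative at $0$ is $\beta(u)$. Apply Assumption 2(a) to $f=\min\{1,U_+/\epsilon\}$, for which $\|\nabla f\|_2\le(L/\epsilon)\mathbf 1\{0\le U\le\epsilon\}$. Letting $\epsilon\downarrow0$ gives $2\nu(u)\le\Lambda L\beta(u)$.

Next, $\psi(x_i)=z_i+(AF^{-1}(z))_i$ is $L$-Lipschitz in $z$. For $u<u'$, apply Assumption 2(a) to this function clipped to $[\psi(u),\psi(u')]$. The result is

$$2\int_u^{u'}\nu\,d\psi\le\Lambda L\,(H(u')-H(u)).$$

Finally, (2) gives $|\beta|\le J$ and $|\gamma|\le J\|A\|$. Since $du\le d\psi/m$, identity (3) yields $dH\le JL\,d\psi$. ∎

## B Finite-Sample Convergence of the Score Estimates

We prove Theorem 2. Fix $i$, drop it from the notation, and write $X=x_i$, $Y=y_i$, $S=s_i(q)$. Let $P_n$ and $P_n'$ denote averages over the two halves of the sample, and let $P$ denote expectation over a fresh round.

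Write $Z=\mathsf O(b)$ if $\|Z\|_{L^k}\le Ck^cb$ for all $k\ge2$. By Cauchy–Schwarz, $\mathsf O(b)\mathsf O(b')=\mathsf O(bb')$.

**Step 1: Three tools.** First, for any function $Z$ of one round and any $k\ge2$,

$$\Big\|\sup_{E\text{ interval}}\big|(P_n-P)Z\mathbf 1\{X\in E\}\big|\Big\|_{L^k}\le8\sqrt{k/n}\,\|Z\|_{L^k}. \tag{7}$$

To see this, symmetrize, condition on the data, and sort by $X$. Each interval sum is a difference of two partial sums of a Rademacher series. The inequalities of Doob and Khintchine bound the largest partial sum in $L^k$ by $2\sqrt k(\sum_tZ_t^2)^{1/2}$. Minkowski's inequality in $L^{k/2}$ completes the argument.

Second, $H(X)$ is uniform on $[0,1]$. So (4) gives, for $\theta\in(0,1]$ and $t>0$,

$$\int\nu^\theta\,d\psi\le\frac1\kappa\int_0^1[v(1-v)]^{\theta-1}dv\le\frac4{\kappa\theta},\qquad\int\nu\mathbf 1\{\nu\le t\}\,d\psi\le\frac{4t}\kappa. \tag{8}$$

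Third, let $f$ be bounded and $L$-Lipschitz, with $f(z)$ of median zero. Apply Assumption 2(a) to $\operatorname{sgn}(f)|f|^k$. Since a median minimizes mean absolute deviation, $\mathbb E|f|^k\le k\Lambda L\,\mathbb E|f|^{k-1}$. Hence $\|f\|_{L^k}\le k\Lambda L$, and truncation removes the boundedness requirement.

This applies to $\psi(X)$ and to $z_i$. Since $\xi_i=\mathbb E[z_i-\mathbb Ez_i\mid\xi]$ and $Y=\psi(X)-\xi_i$, we obtain $Y-\mathbb EY=\mathsf O(1)$. It also shows that $\psi(X)$ is integrable, which justifies (5).

**Step 2: Errors from the first half.** Let $\mathcal D=|\hat H-H|+|\hat\beta-\beta|+|\hat\gamma-\gamma|$. We claim that

$$\sup_v\mathcal D(v)=\mathsf O(n^{-1/2}),\qquad\int\mathcal D\,d\psi=\mathsf O(n^{-1/2}). \tag{9}$$

Let $\iota_v=\mathbf 1\{X>v\}-(1-H(v))$. Then $|\iota_v|\le1$, $P\iota_v=0$ and $P\iota_v^2=\nu(v)$. Moreover,

$$H(v)-\hat H(v)=P_n\iota_v,\qquad\hat\beta(v)-\beta(v)=(P_n-P)(S\iota_v)-P_nS\cdot P_n\iota_v.$$

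The same formula holds for $\gamma$, with $(A^\top s)_i$ in place of $S$. The first claim follows from (2) and (7).

For the second, note that $\|\iota_v\|_{L^{2k}}\le\nu(v)^{1/(2k)}$, and that the same bound holds for $P_n\iota_v$. Then (2), (7) and Cauchy–Schwarz give

$$\|\mathcal D(v)\|_{L^k}\le Ck^cn^{-1/2}\nu(v)^{1/(2k)}.$$

Integrating with Minkowski's inequality and (8) proves (9).

**Step 3: The denominator.** Put $\tilde\beta=\max\{\hat\beta,n^{-1/2}\}$ and $\Gamma=1+\sqrt n\sup_v\mathcal D(v)=\mathsf O(1)$. Put also $\Gamma'=(1+1/\kappa)\Gamma$.

Only points $u$ with $\nu(u)>0$ matter. For these, let $W(u,v)=H(v)-\mathbf 1\{v>u\}$. Monotonicity of $H$ gives $\nu(u)|W(u,v)|\le\nu(v)$. From $\beta\le\hat\beta+\mathcal D$ and (4),

$$\beta/\tilde\beta\le\Gamma,\qquad\nu/\tilde\beta\le\Gamma/\kappa,\qquad\nu(u)|\hat K(u,v)|\le\frac{\nu(v)+\mathcal D(v)}{\tilde\beta(v)}\le\Gamma'. \tag{10}$$

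**Step 4: Decomposition.** By (3), (5) and (6), $\hat\psi(u)-\psi(u)=E_1+E_2+E_3+E_4$, where

$$E_1=(P_n'-P)Y,\qquad E_2=(P_n'-P)\hat K(u,X),$$

$$E_3=\int\hat K\,(\hat\gamma-\gamma)\,dv,\qquad E_4=\int(\hat K\beta-W)\,d\psi.$$

The integrals converge absolutely by (8), because $|\hat K|\le\sqrt n$ and $|\beta|+|\gamma|\le C\nu^{1/2}$. We show that $\sup_u\nu(u)|E_j|=\mathsf O(n^{-1/2})$ for each $j$.

*Terms $E_1$ and $E_3$.* For $E_1$, use Step 1. For $E_3$, (10) gives $\nu(u)|E_3|\le(\Gamma'/m)\int\mathcal D\,d\psi$, and (9) applies.

*Term $E_4$.* We have

$$\hat K\beta-W=(\hat H-H)\frac\beta{\tilde\beta}+W\frac{\beta-\tilde\beta}{\tilde\beta},\qquad|\beta-\tilde\beta|\le\mathcal D+n^{-1/2}\mathbf 1\{\beta<n^{-1/2}\}.$$

By (4) and (10), it follows that

$$\nu(u)\,|\hat K(u,v)\beta(v)-W(u,v)|\le\Gamma'\mathcal D(v)+\nu(v)\mathbf 1\{\nu(v)\le n^{-1/2}/\kappa\}.$$

Integrate and apply (8) and (9).

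*Term $E_2$.* Condition on the first half of the sample. Write $\nu(u)\hat K(u,X)\mathbf 1\{X\le u\}=Z\varphi_u(X)$, where

$$Z=\frac{(1-H(X))\hat H(X)}{\tilde\beta(X)}\in[0,\Gamma'],\qquad\varphi_u(v)=\frac{\nu(u)}{1-H(v)}\mathbf 1\{v\le u\}\in[0,1].$$

The variable $Z$ does not depend on $u$, and each superlevel set of $\varphi_u$ is an interval. Since $\varphi_u=\int_0^1\mathbf 1\{\varphi_u>t\}\,dt$, inequality (7) bounds the conditional $L^k$ norm of $\sup_u|(P_n'-P)Z\varphi_u(X)|$ by $8\Gamma'\sqrt{k/n}$.

The part on $\{X>u\}$ is symmetric, with $H,\hat H$ exchanged for $1-H,1-\hat H$. Averaging over the first half gives $\sup_u\nu(u)|E_2|=\mathsf O(n^{-1/2})$. ∎

## C Proof of Theorem 3

**Step 1: The search region.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\sup|\hat H_i-H_i|>t)\le2e^{-2nt^2}$. Hence the event

$$\mathcal E=\Big\{\max_i\sup|\hat H_i-H_i|\le n^{-1/4}/2\Big\}$$

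fails with probability at most $2Ne^{-T^{1/3}/2}$. The condition on $T$ ensures that $2n\le T$ and $n^{-1/4}\le2\tau/3$.

The map $t\mapsto t(1-t)$ is $1$-Lipschitz on $[0,1]$. So on $\mathcal E$, the set $\hat{\mathcal X}$ contains $x^\star(\mathcal P)$, and $\nu_i(x_i)\ge n^{-1/4}/2$ for every $x\in\hat{\mathcal X}$.

**Step 2: Error at the plug-in equilibrium.** Work on $\mathcal E$ and fix $p$. Abbreviate $\hat x=\hat x(p)$ and $x^\star=x^\star(p)$. Put $d=\hat x-x^\star$, $g=\psi(\hat x)-\psi(x^\star)$ and $\theta=1/(2L)$. We claim that

$$|\hat\psi_i(\hat x_i)-\psi_i(\hat x_i)|\le\theta|g_i|+\varepsilon_i,\qquad\varepsilon_i:=\frac{2\Delta_i}\tau+\frac{4JL^2}\tau\sqrt n\,\Delta_i^2. \tag{11}$$

If $\nu_i(\hat x_i)\ge\tau/2$, the left side is at most $2\Delta_i/\tau$. Otherwise $|H_i(\hat x_i)-H_i(x_i^\star)|\ge\tau/2$, so $|g_i|\ge\tau/(2JL)$ by (4). In that case the left side is at most

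$$2n^{1/4}\Delta_i\le\theta|g_i|+\frac{\sqrt n\,\Delta_i^2}{\theta|g_i|}\le\theta|g_i|+\varepsilon_i.$$

**Step 3: Stability of the equilibrium map.** Let $\Delta=(\Delta_i)_i$. Comparing $\hat x$ with the feasible point $x^\star$ gives

$$\|\hat\psi(\hat x)-A\hat x+Bp\|_2\le\|\Delta\|_2/\tau+1/n.$$

Let $\Xi=\|\varepsilon\|_2+\|\Delta\|_2/\tau+1/n$, which does not depend on $p$. We have

$$g-Ad=\big(\hat\psi(\hat x)-A\hat x+Bp\big)-\big(\hat\psi(\hat x)-\psi(\hat x)\big).$$

Since $d_ig_i=|d_i||g_i|$, inequality (11) gives $\langle d,g-Ad\rangle\le\Xi\|d\|_2+\theta\langle d,g\rangle$. Therefore

$$\Xi\|d\|_2\ge(1-\theta)\langle d,g-Ad\rangle-\theta\langle d,Ad\rangle\ge m(1-\theta L)\|d\|_2^2=\tfrac m2\|d\|_2^2.$$

Thus $\sup_p\|\hat x(p)-x^\star(p)\|_2\le2\Xi/m$ on $\mathcal E$. Theorem 2 and Minkowski's inequality in $L^{k/2}$ give $\Xi=\mathsf O(\sqrt{N/n})$.

**Step 4: Regret.** On $\mathcal E$, the plug-in revenue is uniformly within $2P_{\max}\Xi/m$ of $r$. Hence

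$$r(p^\star)-r(\hat p)\le P_{\max}(4\Xi/m+1/n). \tag{12}$$

Every round costs at most $2R_{\max}$, so

$$R(T)\le4nR_{\max}+TP_{\max}(4\Xi/m+1/n)+2TR_{\max}\mathbf 1_{\mathcal E^c}.$$

If $T^{1/3}\ge4\ln(2N)$, then $\mathbb P(\mathcal E^c)\le e^{-T^{1/3}/4}\le4T^{-1/3}$. This proves the bound in expectation.

Markov's inequality with $k=2\ln(e/\eta)$ gives $\Xi\le C\sqrt{N/n}\,\ln^c(e/\eta)$ with probability at least $1-\eta$. This proves the two high-probability bounds. Under strong concavity, the left side of (12) is at least $\frac{\mu_r}2\|\hat p-p^\star\|_2^2$, which gives the last claim. ∎

## D Lower Bounds and Counterexamples

### D.1 Proof of Theorem 4

**Step 1: Two consumer types.** Let $\psi^0(x)=-2+(x-4)/3$ for $x\le4$, and $\psi^0(x)=x-6$ for $x\ge4$. Its demand curve $g(p)=(\psi^0)^{-1}(-p)$ has $g(2)=4$, slope $-1$ for $p<2$, and slope $-3$ for $p>2$.

Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]$, with $\chi=1$ on $[-\frac14,\frac14]$ and $\int\chi=0$. Let $\epsilon_0=\min\{1/8,\,1/(2\|\chi'\|_\infty)\}$ and $0<\epsilon\le\epsilon_0$. For $|d|\le1/8$, put

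$$\Theta_d(t)=t+\epsilon\chi(t-d).$$

This is a diffeomorphism of $[-1,1]$ with derivative in $[\frac12,\frac32]$. With $U$ uniform on $[-1,1]$, define:

- Type $0$ has response $\psi^0$ and shock $U$.
- Type $1$ has response $\psi^1=\psi^0+\epsilon\chi(\psi^0+2)$ and shock $\Theta_0(U)$.

For $\omega\in\{0,1\}^N$, consider the market with $G=0$, $B=I$ and independent shocks, in which consumer $i$ has type $\omega_i$.

Both responses have slopes in $[\frac16,\frac32]$. Both map $[0,6]$ onto $[-\frac{10}3,0]$, which contains every value of $\xi_i-p_i$. Both shocks have mean zero and densities within a factor $2$ of the uniform density. So Proposition 3(2) gives universal $J$ and $\Lambda$.

Both shocks have quartiles $\pm\frac12$, and any two prices in $[\frac{15}8,\frac{17}8]$ differ by at most $\frac14$. Hence $H_i(x_i^\star(p))\in[\frac14,\frac34]$, and we may take $\tau=3/16$.

**Step 2: Revenue.** For $p\in[\frac{15}8,\frac{17}8]$ we have $\chi(2-p-\epsilon)=1$. Hence type $j$ has demand $g(p+j\epsilon)$.

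Its revenue $p\,g(p+j\epsilon)$ has a concave kink at $2-j\epsilon$ and second derivative at most $-2$ elsewhere, so it is strongly concave. Its slope is at least $4-2>1$ to the left of the kink and at most $4-\frac{45}8<-1$ to the right. Therefore

$$R(T)\ge\sum_iR_i^\omega,\qquad R_i^\omega:=\sum_t|p_i^t-2+\omega_i\epsilon|.$$

**Step 3: Information.** At price $p=2+d$, consider $\psi^1(x)+p$, which is a bijective function of the observation $x$. It equals $\Theta_d(U)$ for type $0$ and $\Theta_0(U)$ for type $1$. In particular, the price $2$ does not distinguish the types.

Relative to the uniform law, $\Theta_d(U)$ has density

$$f_d=\frac1{1+\epsilon\chi'(\Theta_d^{-1}-d)}\in[\tfrac23,2].$$

Since $|\Theta_d-\Theta_0|\le|d|/2$, we have $|\Theta_d^{-1}-\Theta_0^{-1}|\le|d|$. It follows that $|f_d-f_0|\le8\epsilon|d|\,\|\chi''\|_\infty$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

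$$\mathrm{KL}(f_d\,\|\,f_0)\le C_0\epsilon^2d^2,\qquad C_0=96\|\chi''\|_\infty^2.$$

**Step 4: Averaging.** Let $\omega$ and $\omega'$ differ only at $i$, with $\omega_i=0$. The chain rule for the laws of the full history gives

$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le C_0\epsilon^2\,\mathbb E_\omega\sum_t(p_i^t-2)^2\le C_0\epsilon^2\,\mathbb E_\omega R_i^\omega.$$

If $\mathbb E_\omega R_i^\omega\le1/(2C_0\epsilon^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. On every history, $R_i^\omega+R_i^{\omega'}\ge T\epsilon$. In all cases, therefore,

$$\mathbb E_\omega R_i^\omega+\mathbb E_{\omega'}R_i^{\omega'}\ge\min\Big\{\frac{T\epsilon}2,\frac1{2C_0\epsilon^2}\Big\}.$$

Take $\epsilon=\epsilon_0T^{-1/3}$, average over $\omega$, and sum over $i$. ∎

### D.2 Proof of Proposition 1

Take $N=1$, $b_1=1$, $\psi(x)=x-5$, $\mathcal P=[1,3]$, consumption set $[1,5]$, and $\xi$ uniform on $[-1,1]$. Then $r(p)=p(5-p)$ and $p^\star=5/2$.

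BM explore with uniform prices. So $x-3=(2-p)+\xi$ is a sum of two i.i.d. variables, and by symmetry

$$\mathbb E[y\mid x]=\mathbb E[-p\mid x]=(x-7)/2.$$

For bounded responses, a continuous increasing regression function and a positive design density, isotonic regression is uniformly consistent on compact subsets of the interior (Hanson et al., 1973). Hence BM's estimate $\hat\psi$ converges to $(x-7)/2$ on compact subsets of $(1,5)$.

Since $\hat\psi$ is monotone, every solution in $[1,5]$ of $\hat\psi(x)=-p$ equals $7-2p+o_{\mathbb P}(1)$, uniformly in $p$. Since $\hat\psi$ is continuous, a solution exists at $p=7/4$ with probability tending to one. The committed price therefore converges to $7/4$, the maximizer of $p(7-2p)$. Exploration lasts $o(T)$ rounds, and $r(5/2)-r(7/4)=9/16$. ∎

### D.3 Proof of Proposition 2

Take $N=1$ and the responses $\psi^0,\psi^1$ of Appendix D.1, with $\epsilon=\epsilon_0$. Give both markets shocks uniform on $\{-1,1\}$.

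At every feasible price, the type-$0$ observation satisfies $|\psi^0(x)+2|\ge7/8$, so $\psi^1(x)=\psi^0(x)$. The two markets therefore generate identical data. By Step 2 of Appendix D.1, their regrets sum to at least $\epsilon_0T$. ∎

## E Shock Distributions Covered by our Model

### E.1 Proof of (2)

Let $V=1/(1-\varrho(q))$. Then $\|s(q)\|_2\le\operatorname{Lip}(\varrho)V^2$. Also, $\mathbb EV^{2k}$ is at most a constant times $\sup_{v>0}v^{2k}e^{-v}\le(2k)^{2k}$. So $\|s(q)\|_2$ has $L^k$ norm $O(k^2)$.

For a box, the $s_j$ are independent and symmetric. For $k\ge2$, the inequalities of Khintchine and Minkowski give $\|\theta^\top s\|_{L^k}\le\sqrt k\max_j\|s_j\|_{L^k}$. In this case $J$ depends only on the shortest side of $\mathcal K$. ∎

### E.2 Proof of Proposition 3

A law satisfies the inequality in Assumption 2(a) exactly when its Cheeger constant is positive, and $\Lambda$ can be taken as twice the reciprocal of that constant. We use two published results:

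- Every log-concave law has a positive Cheeger constant (Bobkov, 1999).
- The Cheeger constant of an $N$-fold product of a law is at least $1/(2\sqrt6)$ times that of the law (Bobkov and Houdré, 1997).

**Part 1.** Write $\xi=\xi'+\xi''$, with $\xi'$ log-concave and $\xi''$ bounded, where either may be zero. Then $\zeta=q+\xi'$ has a log-concave density $\rho$, which is positive on the open set $O=\operatorname{supp}\xi'+\operatorname{int}\mathcal K$. So $\zeta$ satisfies (a) with some constant $\Lambda_0$.

Let $\Sigma=\operatorname{supp}\xi''$. For bounded Lipschitz $f$ and $b\in\Sigma$, put

$$\bar f(b)=\mathbb Ef(\zeta+b),\qquad g(b)=\Lambda_0\,\mathbb E\|\nabla f(\zeta+b)\|_2.$$

Then $\mathbb E|f(\zeta+b)-\bar f(b)|\le g(b)$. The overlap $o(b,b')=\int\min\{\rho(\cdot-b),\rho(\cdot-b')\}$ is continuous, and the triangle inequality gives

$$o(b,b')\,|\bar f(b)-\bar f(b')|\le g(b)+g(b'). \tag{13}$$

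Since $\Omega=\bigcup_{b\in\Sigma}(O+b)$ is connected, any two points of $\Sigma$ are joined by a finite chain in $\Sigma$ with positive consecutive overlaps. These overlaps stay bounded below on small neighborhoods of the chain's points. Each such neighborhood has positive mass under $\xi''$.

Sum (13) along the chain, and average each intermediate point over the law of $\xi''$ conditioned on its neighborhood. For $(b,b')$ near the endpoints, this gives

$$|\bar f(b)-\bar f(b')|\le C_1\big(g(b)+g(b')+\mathbb Eg(\xi'')\big),$$

with $C_1$ independent of $f$. By compactness, one $C_1$ works on all of $\Sigma\times\Sigma$. Hence

$$\mathbb E|f(z)-f(z')|\le(2+3C_1)\,\mathbb Eg(\xi'')=(2+3C_1)\Lambda_0\,\mathbb E\|\nabla f(z)\|_2,$$

which is (a).

Every nonempty open subset of $\Omega$ has positive probability under $z$. The set $F^{-1}(\Omega)$ is open and contains $x^\star(\mathcal P)$. Hence $0<H_i(x_i^\star(p))<1$ for all $p\in\mathcal P$. Continuity and compactness give (b).

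**Part 2.** The constant $J$ was treated in Appendix E.1. The $z_i$ are independent, and each has a density within a factor $\lambda$ of a translate of one fixed log-concave density. By the first result above, the density of $z_i$ at $t$ is at least $\kappa_0\min\{\mathbb P(z_i\le t),\mathbb P(z_i>t)\}$, for some $\kappa_0=\kappa_0(w,\lambda,f_0)>0$.

The quantile transform therefore represents $z$ as a $1/\kappa_0$-Lipschitz image of $N$ independent standard Laplace variables. The second result gives (a) with $\Lambda$ independent of $N$.

For (b), fix $p$ and put $q^\circ=-Bp$, $x^\star=x^\star(p)$ and $u=x_i^\star$. Let $x'$ be the point constructed in Appendix A.2, which depends only on $z_{-i}$. That proof shows that

$$x_i\le u\iff z_i-q_i^\circ+Q\le0,\qquad Q:=\sum_jA_{ij}(x_j'-x_j^\star).$$

For $j\ne i$, the equilibrium equations give

$$\mu_j|x_j'-x_j^\star|\le|z_j-q_j^\circ|+\sum_k|A_{jk}||x_k'-x_k^\star|.$$

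Let $M=w+\lambda\int|t|f_0(t)\,dt$. Taking expectations yields $\max_j\mu_j\mathbb E|x_j'-x_j^\star|\le M/(1-\vartheta)$. By Markov's inequality, $|Q|\le2M/(1-\vartheta)$ with probability at least $1/2$.

The variable $Q$ is independent of $\xi_i$. With $t_0=w+2M/(1-\vartheta)$, we conclude that

$$H_i(u)\ge\frac1{2\lambda}\int_{-\infty}^{-t_0}f_0,\qquad1-H_i(u)\ge\frac1{2\lambda}\int_{t_0}^\infty f_0.$$

Both bounds are positive and depend only on $(w,\lambda,f_0,\vartheta)$. ∎
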